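# Exact subsystem spectra of random pure Gaussian states with fixed marginals, and entanglement in Hawking radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aurell, Hackl, Horodecki, Jonsson and Kieburg modelled Hawking radiation by a random pure Gaussian state with thermal one-mode marginals, and studied pairs of modes in a saddle-point approximation. We find the exact law of the symplectic spectrum of any subsystem in this ensemble, for $N\ge4$ modes and all marginals in the interior of the allowed range. For two modes it is given by a ratio of polytope volumes, and it differs from the saddle-point formula at leading order. In their model of a black hole of $M$ Planck masses, with evaporation constant $\kappa$, the two most excited modes are entangled with probability $\exp[-(1+o(1))\sqrt\kappa\,M^{3/2}/8]$. The earlier bound had an exponent linear in $M$. With high probability, all sets of up to $\eta M^2$ modes in a fixed narrow band of occupation numbers are fully separable, for some $\eta>0$. We also reduce the entropy of subsystems of any size to a Gaussian matrix average with an explicit error. For equal marginals this gives the whole limiting Page curve.

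---

Every mode emitted by a black hole is thermal [1]. If evaporation is unitary, the purity of the radiation must therefore reside in correlations among the modes [2]. Aurell *et al.* [3] asked what these correlations typically look like when the state is Gaussian. They conditioned the invariant measure on pure Gaussian states on all one-mode marginals and derived a large-$N$ formula for the state of two modes. From it they estimated that the two most excited Hawking modes are entangled with probability
$$P_{\rm ent}=O\big(\kappa^2M^7e^{-M/4\pi^2}\big).\tag{1}$$

In this work we solve for the subsystem spectra of that ensemble at finite $N$. We then replace (1) by the true exponent and locate the frequency at which entangled pairs appear. Finally we pass from pairs to subsystems containing a finite fraction of the excited modes. Proofs are in the Supplementary Material.

**Relation to other approaches.** The closest later work is that of Aurell, Hackl and Kieburg [4]. Using replicas and a saddle point, they found that subsystems of $o(N)$ modes have maximal entropy to leading order. They left finite fractions open.

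Other Gaussian ensembles fix energies or squeezing parameters in place of the marginals. Building on [5], Mancini [6] obtained the exact spectral density of a balanced bipartition at fixed energies. Typical entropies and Page curves at fixed squeezing are studied in [7]. For finite-dimensional particles, separability of subsystems of linear size is known from [8].

Several of our tools are borrowed. The group integral in Lemma 1 is a known Duistermaat–Heckman formula [9], and flat models of the relevant orbits appear in [10]. Duistermaat–Heckman measures were applied to finite-dimensional quantum marginals in [11]. Lemma 3(c) is a form of the subspace concentration inequality of Henk and Linke [12]. The last proof follows the maximum entropy and transference methods of [13].

**The ensemble and its subsystem spectra.** We normalize covariance matrices so that the vacuum is $\mathbb 1$. Pure Gaussian states with zero mean have $C=SS^\intercal$ with $S\in{\rm Sp}(2N)$. We prescribe the diagonal $2\times2$ blocks $C_{(i)}=\mu_i\mathbb 1$, where $\mu_i=1+2n_i$. The occupation numbers $n=(n_i)$ are called *admissible* if
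$$N\ge4,\qquad 0<n_i<\sum_{j\ne i}n_j\quad\text{for all }i.$$
These inequalities describe the interior of the region compatible with purity [14].

The ensemble of [3] is Haar measure multiplied by a delta function of the diagonal blocks, and normalized. We read the delta function as a limit of nonnegative continuous bumps with shrinking support. All results hold for every weak limit point.

For a set $A$ of modes, let $\lambda(A)$ be the ordered list of the numbers $(\nu-1)/2$, where $\nu$ runs over the symplectic eigenvalues of the submatrix $C_A$. Consider the polytope
$$\mathcal P(n)=\Big\{(x_{ij})_{i\neq j}:\ x_{ij}=x_{ji}\ge0,\ \ \sum_{j\ne i}x_{ij}=n_i\Big\},$$
with volume $V(n)=\int_{x\ge0}\prod_i\delta(n_i-\sum_{j\ne i}x_{ij})\,dx$. Draw $x$ uniformly from $\mathcal P(n)$. Let $W$ be the complex symmetric matrix with zero diagonal, $|W_{ij}|^2=x_{ij}$, and independent uniform phases.

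**Theorem 1.** *Let $n$ be admissible. For every subsystem $A$, the list $\lambda(A)$ has the same law as the spectrum of*
$$G_A=W_{AA^c}W_{AA^c}^\dagger .$$
*This holds jointly for any family of subsystems in which every two are nested or disjoint.*

**Two-mode correlations and entanglement.** Call two of the modes 1 and 2, with $n_1\ge n_2$. Up to local unitaries their state is determined by $\lambda=(\lambda_+,\lambda_-)$, or equivalently by $\nu_\pm=1+2\lambda_\pm$. Define
$$\Sigma(a,b)=\{\lambda_+\ge\lambda_-\ge0:\ \lambda_++\lambda_-<a+b,\ \ \lambda_+-\lambda_->|a-b|\},$$
$$F(a,b)=V(a,b,n_3,\dots,n_N)/V(n).$$

**Theorem 2.** *Let $n$ be admissible. For every $(a,b)$ in the closure of $\Sigma(n_1,n_2)$,*
$$\mathbb P[\lambda\in\Sigma(a,b)]=F(a,b).\tag{2}$$
*Let $x_*\in(0,n_2)$ solve $(n_1-x_*)(n_2-x_*)=x_*$, and put $x_0=n_1n_2/(1+2n_1+2n_2)$. Then*
$$F(n_1-x_*,n_2-x_*)\le P_{\rm ent}\le F(n_1-x_0,n_2-x_0).\tag{3}$$
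*If mode 1 is not the unique most occupied mode, and $K$ modes have occupation in $[n_2,2n_2]$, then*
$$P_{\rm ent}\le\exp\Big[-\frac{(K-3)\,n_1}{4+16n_1}\Big].\tag{4}$$

Equation (2) is a joint distribution function for $\lambda_+\pm\lambda_-$, so it determines the law of $\lambda$.

For equal marginals $\mu>1$, Theorem 1 gives
$$\mathbb E(2\mu-\nu_+-\nu_-)=4\,\mathbb Ex_{12}=\frac{2(\mu-1)}{N-1}.$$
The large-$N$ formula of [3] gives $(\mu^4-1)/(2\mu N)$. The discrepancy can be confirmed independently of Theorem 1. Purity forces $\sum_{j\neq1}\det C_{(1j)}=1-\mu^2$. At large $N$, the formula of [3] multiplies this value by $(\mu^2+1)(\mu^4+\mu^2+1)/(3\mu^4+2\mu^2+1)$, which exceeds one.

**Entangled pairs in Hawking radiation.** We use the spectrum of [3], with $\kappa>0$ fixed and no remnant. In Planck units there is one epoch for each mass $m=1,\dots,M$. Its modes $j=1,2,\dots$ have
$$w=\frac{\hbar\omega}{k_BT}=\frac{j}{\gamma m},\qquad n=\frac1{e^w-1},\qquad\gamma=\frac\kappa{16\pi^2}.$$
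We retain the modes with $w\le\Gamma$, for any cutoff $1\le\Gamma\le2M$. Up to rounding, the truncation in [3] is $\Gamma=2M$. Put $\sigma=\gamma M(M+1)$, which is the order of the number of excited modes.

**Theorem 3.** *In this model the following hold as $M\to\infty$, for fixed $\varepsilon>0$.*

*(a) For the two most excited modes,*
$$\log P_{\rm ent}=-(1+o(1))\,\frac{\sqrt\kappa}{8}\,M^{3/2}.\tag{5}$$
*The same formula holds for the probability that there is any entangled pair with a member satisfying $w\le\frac13\log M$.*

*(b) With probability tending to one, no pair with a member satisfying $w\le(2-\varepsilon)\log M$ is entangled.*

*(c) Any given two retained modes with $(2+\varepsilon)\log M\le w\le\varepsilon^{-1}\log M$ are entangled with probability tending to one.*

The frequency restriction in (b) is thus sharp. The modes in (c) are almost empty, so their entanglement is consistent with the physical picture of [3].

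**Separability of many modes.** If $C_A\ge\mathbb 1$, the state of $A$ is a mixture of products of coherent states. It is then fully separable.

**Theorem 4.** *Fix $\bar n>0$. Consider either the Hawking spectrum with $M\to\infty$, or equal marginals $n_i=\bar n$ with $\sigma:=N\to\infty$. There is $\eta>0$ such that, with probability $1-O(1/\sigma)$, we have $C_A\ge\mathbb 1$ simultaneously for all sets $A$ of at most $\eta\sigma$ modes with occupations in $[\bar n,\bar n+\eta]$.*

For equal marginals this covers every set of at most $\eta N$ modes.

**Entropy of large subsystems.** The entanglement entropy $S_A$ is the sum of $g(u)=(1+u)\log(1+u)-u\log u$ over $\lambda(A)$. Let $z$ maximize $\prod z_{ij}$ on $\mathcal P(n)$. Let $Z$ be symmetric with zero diagonal and independent circular complex Gaussian entries of variances $z_{ij}$. Put
$$\bar S_A=\mathbb E\operatorname{Tr}g(Z_{AA^c}Z_{AA^c}^\dagger).$$

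**Theorem 5.** *Let $n$ be admissible, let $R$ be any set of at least two modes, and put $\zeta=\max_{i\ne j\in R}z_{ij}$. With probability at least $1-e^{-N}$, all subsystems $A$ satisfy*
$$|S_A-\bar S_A|\le\sum_{i\notin R}g(n_i)+3\sqrt{|R|\,\zeta\,N\log(100N)}.\tag{6}$$
*For the Hawking spectrum a suitable $R$ makes this $O(M^{7/4}\log M)$. For fixed equal marginals $\bar n$ and $|A|/N\to f\in(0,1)$,*
$$\frac{S_A}{N}\to\int_{u_-}^{u_+}g(\bar nu)\,\frac{\sqrt{(u_+-u)(u-u_-)}}{2\pi u}\,du\tag{7}$$
*in probability, where $u_\pm=1\pm2\sqrt{f(1-f)}$.*

The total thermal entropy of the Hawking modes is of order $M^2$, so the error is negligible on that scale. Taking $A$ to consist of the earliest epochs gives the Page curve of the model at all times.

**Discussion.** The qualitative conclusion of [3] survives the correction of its two-mode formula. For the most excited modes entanglement is much rarer than (1) indicates, and within a narrow band even extensive sets of modes are separable.

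We have not extended Theorem 4 to wide bands, nor evaluated $\bar S_A$ in closed form for the Hawking spectrum. We also do not treat the variant in [4] that forbids correlations within an epoch.

---

# Supplementary Material

## I. Introduction and summary

Section II proves Theorem 1. Sections III and IV prove Theorem 2 and the polytope estimates used afterwards. Sections V, VI and VII prove Theorems 3, 4 and 5.

We call pairs $e=\{i,j\}$ edges and write $(Bx)_i=\sum_{j\ne i}x_{ij}$. The map $B$ has rank $N$ and sends the positive orthant onto the closure of the admissible cone.

Since $N\ge4$, every edge lies on a four-cycle, so no coordinate $x_e$ vanishes identically on $\ker B$. Thus $\mathcal P(n)$ is a translate of an intersection of proper half-spaces of $\ker B$, which move continuously with $n$. Let $\mathbb P_n$ be the law of $W$. By dominated convergence, the finite measure $V(n)\mathbb P_n$ is weakly continuous in $n\in\mathbb R^N$. It is nonzero exactly for admissible $n$.

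By the Brunn–Minkowski inequality, $V^{1/D_N}$ is concave on the cone, where $D_N=\binom N2-N$. It is also homogeneous of degree one.

Positive constants $c,c'$ may change from line to line and may depend on $\kappa,\bar n,\varepsilon$.

## II. The group invariant measure

We use the standard disintegration of invariant measures. If a unimodular group acts properly, every invariant Radon measure is a mixture of the images of Haar measure on the orbits.

### A. An orbital integral

For $h\in(0,\infty)^k$ let $D_h={\rm diag}(h_1,h_1,\dots,h_k,h_k)$. Identifying vectors with diagonal matrices, put
$$\Pi(h)=\prod_ih_i^{-1}\prod_{i<j}(h_i+h_j)^{-1},\qquad I_\lambda(h)=\int_{{\rm U}(k)}e^{-\operatorname{Tr}hU\lambda U^\dagger}dU.$$
The following formula is known [9]. We include a derivation in our conventions.

**Lemma 1.** *For every $\nu\in(0,\infty)^k$ there is $c(\nu)>0$ such that, for all $h$,*
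$$\Phi_\nu(h):=\int_{{\rm Sp}(2k)}e^{-\frac14\operatorname{Tr}D_hSD_\nu S^\intercal}dS=c(\nu)\,\Pi(h)\,I_{\nu/2}(h).$$

*Proof.* The Haar volume of $\{\|S\|\le t\}$ grows polynomially, so $\Phi$ is finite and continuous. By Williamson's theorem, an invertible real $2k\times2k$ matrix has the form $X=SD_\nu^{1/2}O$ with $O$ orthogonal. By invariance, $dX$ is the image of $dS\,J(d\nu)\,dO$ for some measure $J$ on ordered lists $\nu$.

Let $\Omega$ be the symplectic form. Factorization over $2\times2$ blocks gives
$$\int e^{-\frac14\operatorname{Tr}X^\intercal D_hX+\frac i4\operatorname{Tr}D_b\Omega X^\intercal\Omega X}dX\ \propto\ \prod_{i,j}\frac1{h_i^2+b_j^2}=\frac{\det[(h_i^2+b_j^2)^{-1}]}{\Delta(h^2)\Delta(b^2)}.$$
Here $\Delta$ is the Vandermonde determinant, and the last step is Cauchy's identity.

Since $X^\intercal\Omega X=O^\intercal D_\nu\Omega O$, the left side equals $\int\Phi_\nu(h)H_\nu(b)J(d\nu)$. By Harish-Chandra's formula [15],
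$$H_\nu(b):=\int_{{\rm O}(2k)}e^{\frac i4\operatorname{Tr}D_b\Omega O^\intercal D_\nu\Omega O}dO\ \propto\ \frac{\det[\cos(b_i\nu_j/2)]}{\Delta(b^2)\Delta(\nu^2)}.$$
On the right side use $2h/(h^2+b^2)=\int_0^\infty e^{-h\nu/2}\cos(b\nu/2)\,d\nu$ and Andréief's identity. Both sides are then Fourier transforms of finite invariant measures on antisymmetric matrices. Uniqueness gives, for distinct $h_i$,
$$\Phi_\nu(h)\,J(d\nu)\ \propto\ \frac{\det[e^{-h_i\nu_j/2}]}{\Delta(h^2)\prod_ih_i}\,\Delta(\nu^2)\,d\nu .$$
The unitary formula [15], $I_{\nu/2}(h)\propto\det[e^{-h_i\nu_j/2}]/(\Delta(h)\Delta(\nu))$, proves the lemma for almost all $(\nu,h)$. Continuity gives the rest. ∎

For $\lambda\in[0,\infty)^k$ and $\nu=1+2\lambda$, let $m_\lambda$ be the image of $dS/c(\nu)$ under $S\mapsto SD_\nu S^\intercal$. Then
$$\int\exp\Big[-\sum_ih_i\big(\tfrac14\operatorname{Tr}C_{(i)}-\tfrac12\big)\Big]m_\lambda(dC)=\Pi(h)I_\lambda(h).\tag{8}$$

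### B. Splitting a system

Let $\mathcal T$ be a binary tree of subsets of $k$ modes. Its root is the full set, each node is split into two parts, and its leaves are the single modes. For symmetric $W$ with zero diagonal put $dW=\prod_{i<j}d^2W_{ij}/\pi$ and
$$G^\lambda_A=(U\lambda U^\dagger)_{AA}+W_{AA^c}W_{AA^c}^\dagger .$$
Let $K^{\mathcal T}_\lambda(d\alpha)$ be the image of $dU\,dW$ under the map to the spectra $(\alpha_A)_{A\in\mathcal T}$ of these matrices.

**Lemma 2.** *The image of $m_\lambda$ under $C\mapsto\big((\lambda(A))_{A\in\mathcal T},C_{(1)},\dots,C_{(k)}\big)$ is*
$$K_\lambda^{\mathcal T}(d\alpha)\prod_im_{\alpha_{\{i\}}}(dC_{(i)}).$$

*Proof.* We use induction on $k$; the case $k=1$ is trivial. Let the root split into $A_1,A_2$, of sizes $k_1,k_2$, and write $h=(h',h'')$.

The image of $m_\lambda$ under $C\mapsto(C_{A_1},C_{A_2})$ is Radon by (8). It is invariant under ${\rm Sp}(2k_1)\times{\rm Sp}(2k_2)$, so it equals $\int K(d\alpha,d\beta)\,m_\alpha\otimes m_\beta$ for some $K$. Applying (8) to the whole system and to both parts gives
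$$\int I_\alpha(h')I_\beta(h'')\,K(d\alpha,d\beta)=I_\lambda(h)\prod_{i\in A_1,\,j\in A_2}\frac1{h_i+h_j}.\tag{9}$$

Now consider the image of $dU\,dW_{A_1A_2}$ under $(G^\lambda_{A_1},G^\lambda_{A_2})$. It is invariant under ${\rm U}(k_1)\times{\rm U}(k_2)$, by the substitution $U\to(U_1\oplus U_2)U$, $W_{A_1A_2}\to U_1W_{A_1A_2}U_2^\intercal$. Its Laplace transform is the right side of (9). By uniqueness of Laplace transforms, it is the image of $K(d\alpha,d\beta)\,dU_1dU_2$ under $(U_1\alpha U_1^\dagger,U_2\beta U_2^\dagger)$.

For $A\subset A_1$ we have
$$G_A^\lambda=(G^\lambda_{A_1})_{AA}+W_{A,A_1\setminus A}W_{A,A_1\setminus A}^\dagger,$$
and likewise in $A_2$. Apply the induction hypothesis to $m_\alpha$ and $m_\beta$ and integrate against $K$. ∎

### C. Proof of Theorem 1

Extend the given family to a binary tree and take $\lambda=0$. Then $m_0$ is the invariant measure on pure states, and $G_{\{i\}}=\sum_j|W_{ij}|^2$. In polar coordinates, $dW$ is $dx$ times uniform phases.

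Let $\delta_\epsilon$ be a bump around the prescribed blocks, and let $f$ be a bounded continuous function of the spectra. Lemma 2 gives
$$\int f\,\delta_\epsilon\,dm_0=\int\varphi_\epsilon(n')\,V(n')\,\mathbb E_{n'}f\;dn',\qquad\varphi_\epsilon(n')=\int\delta_\epsilon\prod_idm_{n_i'}.$$
The function $\varphi_\epsilon$ is nonnegative and its support shrinks to $n$. Divide by the same identity with $f=1$. By the continuity noted in Section I, the ratio tends to $\mathbb E_nf$. ∎

## III. Two-mode Gaussian states

### A. The exact distribution

Fix $n_3,\dots,n_N$ and abbreviate $V(a,b)=V(a,b,n_3,\dots,n_N)$. The measure $\int V(a,b)\mathbb P_{a,b}\,da\,db$ is $dW$ with only the row sums $3,\dots,N$ constrained. Under it, $x_{12}$ is a free Lebesgue variable on $[0,\infty)$.

Given the entries among modes $3,\dots,N$, the columns $(W_{1j},W_{2j})$ are independent and uniform on spheres in $\mathbb C^2$. Hence $G=G_{\{1,2\}}$ is distributed according to a finite ${\rm U}(2)$-invariant measure. Let $\omega(d\lambda)$ be the induced measure on its spectrum.

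Given $\lambda$, the difference $G_{11}-G_{22}$ is uniform on $[-d,d]$, where $d=\lambda_+-\lambda_-$. Moreover,
$$a-b=G_{11}-G_{22},\qquad a+b=\lambda_++\lambda_-+2x_{12}.$$
The set $d=0$ is null because $(a,b)$ has a density. So, given $\lambda$, the pair $(a,b)$ has density $\mathbf 1[\lambda\in\Sigma(a,b)]/(2d)$. With $\tau=\omega/(2d)$ we obtain, for almost all $(a,b)$,
$$V(a,b)\,\mathbb P_{a,b}(d\lambda)=\mathbf 1_{\Sigma(a,b)}(\lambda)\,\tau(d\lambda).$$
Any $(a,b)$ is a limit of such points whose sets $\Sigma$ increase to $\Sigma(a,b)$. By weak continuity the identity holds everywhere.

It follows that $V(a,b)=\tau(\Sigma(a,b))$. Therefore, for all $a,b\ge0$,
$$\mathbb P_n[\lambda\in\Sigma(a,b)]=\frac{\tau(\Sigma(a,b)\cap\Sigma(n_1,n_2))}{V(n)}\le F(a,b).\tag{10}$$
Equality holds when $\Sigma(a,b)\subset\Sigma(n_1,n_2)$. This proves (2).

### B. The entangled region

The partial transposition criterion [16] says that the two modes are entangled exactly when $L<2(\mu_1^2+\mu_2^2)$, where
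$$L=(\nu_+^2+1)(\nu_-^2+1)=(\nu_+\nu_-+1)^2+(\nu_+-\nu_-)^2=(\nu_+\nu_--1)^2+(\nu_++\nu_-)^2 .$$
Put $x=(n_1+n_2-\lambda_+-\lambda_-)/2$, which is $x_{12}$ in the matrix model. Then
$$\nu_+\nu_-+1-\mu_1-\mu_2=4(\lambda_+\lambda_--x).$$
Since $\nu_+-\nu_-\ge\mu_1-\mu_2$, entanglement implies
$$\lambda_+\lambda_-<x\le n_2.\tag{11}$$

At fixed $x$, the last expression for $L$ is largest at $\lambda=(n_1-x,n_2-x)$. At that point the criterion reads $\lambda_+\lambda_-<x$. Hence $x>x_*$ implies entanglement.

Finally put $m=1+2n_1+2n_2$. From $\nu_+\nu_-\ge\nu_++\nu_--1$ we get $L\ge2(m-4x)^2+2$. Also $\mu_1^2+\mu_2^2-1=m^2-8n_1n_2$. So entanglement implies $(m-4x)^2<m^2-8n_1n_2$, and hence $x>x_0$.

Translating $x_{12}$ gives $\mathbb P[x>t]=F(n_1-t,n_2-t)$. This proves (3).

## IV. Estimates on the polytope

At admissible $n$, choose a supergradient $\theta$ of the concave function $\log V$. Thus
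$$V(n')\le V(n)\,e^{\theta\cdot(n'-n)}\quad\text{for all }n'.\tag{12}$$
By averaging over permutations we may assume $\theta_i=\theta_j$ whenever $n_i=n_j$. Put $r_{ij}=\theta_i+\theta_j$, $\bar x=\mathbb Ex$ and $\epsilon_e=1-r_e\bar x_e$.

**Lemma 3.** *Order the modes so that $n_1\ge\dots\ge n_N$.*

*(a) We have $\theta_1\le\dots\le\theta_N$ and $r_e\ge0$. In particular $|\theta_1|\le\theta_2$.*

*(b) For integers $p_e\ge0$, $\ \mathbb E\prod_ex_e^{p_e}\le\prod_ep_e!\,r_e^{-p_e}$. In particular $0\le\epsilon_e\le1$.*

*(c) For every set $S$ of modes, $\sum_{e\subset S}\epsilon_e\le|S|$.*

*(d) For $i<j$, $\ \theta_j\ge(j-i-2)/(2n_i)$.*

*Proof.* (a) Exchanging $n_i$ and $n_j$ in (12) gives $(\theta_i-\theta_j)(n_i-n_j)\le0$. Raising $n_i$ and $n_j$ by the same amount cannot decrease $V$, so $r_{ij}\ge0$.

(b) For $t\ge0$, translation and (12) give
$$\mathbb P[x_e\ge t_e\text{ for all }e]=V(n-Bt)/V(n)\le e^{-r\cdot t}.$$
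Integrate against $\prod p_et_e^{p_e-1}dt_e$ over the edges with $p_e>0$.

(c) This is trivial for $|S|\le3$. Otherwise let $V_S$ be the volume function for the modes of $S$ alone, and put $D=D_{|S|}$ and $\phi=V_S^{1/D}$. Let $y$ be the random vector of row sums of the edges inside $S$, with mean $\bar y$.

Concavity and homogeneity give $\phi(y+t\bar y)\ge\phi(y)+t\phi(\bar y)$ for $t>0$, and $\mathbb E\phi(y)\le\phi(\bar y)$. Integrating first over the edges inside $S$, we find
$$\frac{V(n+t\bar y)}{V(n)}\ge\mathbb E\,\frac{V_S(y+t\bar y)}{V_S(y)}\ge\mathbb E\Big(1+t\frac{\phi(\bar y)}{\phi(y)}\Big)^D\ge(1+t)^D.$$
The last step is Jensen's inequality. Comparing with (12) as $t\downarrow0$ gives $\sum_{e\subset S}r_e\bar x_e=\theta\cdot\bar y\ge D$, which is (c).

(d) Take $S=\{i,\dots,j\}$, of size $s$. By (a) and (c),
$$s(s-3)/2\le\sum_{e\subset S}r_e\bar x_e\le\theta_j\,s\,n_i.\qquad∎$$

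Return to an arbitrary pair, called 1 and 2. By (3) and (12),
$$P_{\rm ent}\le e^{-r_{12}x_0},\qquad x_0\ge\frac{n_1n_2}{1+4n_1}.\tag{13}$$
Under the assumptions of (4), part (a) gives $\theta_1\ge0$ and part (d) gives $\theta_2\ge(K-3)/(4n_2)$. This completes the proof of Theorem 2. ∎

## V. Application to the black hole

### A. The gradient of the volume

The Hawking spectrum has $cM^2\le N=O(M^3)$ modes. Let $n_{\min},n_{\max}$ be its extreme occupations. Its two largest occupations are both $\gamma M+O(1)$.

A *modified spectrum* is obtained by replacing at most two entries by values in $[\frac23n_{\min},3n_{\max}]$. All modified spectra are admissible for large $M$. The number of original modes of reduced frequency at most $w\le\Gamma$ is $\sum_m\lfloor\gamma mw\rfloor$. Hence every modified spectrum satisfies
$$\#\{j:n_j\ge a\}\le\tfrac\sigma2\log(1+1/a)+2,\tag{14}$$
with equality up to $O(M)$ when $a\ge n_{\min}$.

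**Lemma 4.** *Uniformly over modified spectra:*

*(a) $\theta_j\ge c\sigma/[n_j(1+n_j)]$ if $n_j\le M^{9/10}$;*

*(b) $\theta_j=(1+o(1))\,\pi\sigma/(4n_j^2)$ if $M^{1/10}\le n_j\le M^{9/10}$;*

*(c) $|\theta_j|=O(M^{1/5})$ if $n_j\ge M^{9/10}$.*

*Proof.* Order the modes as in Lemma 3.

(a) By (14), at least $\sigma/(12n_j+8)-O(M)$ modes have occupation in $[\frac32n_j,2n_j]$. Apply Lemma 3(d), with $i$ the first index such that $n_i\le2n_j$.

(b) Lemma 3(d) with $i=\lceil j/2\rceil$, together with (14), gives
$$\theta_j\ge cj^2/\sigma\qquad(j\ge10).\tag{15}$$
Take any sequence of modified spectra with $M\to\infty$, and in each a mode of occupation $s\in[M^{1/10},M^{9/10}]$. Put $K=\sigma/(2s)$, so that $M\ll K\ll N$. By (14), this mode has index $(1+o(1))K$, and $n_{\lceil Ky\rceil}/s\to1/y$ locally uniformly in $y>0$. Define
$$t_M(y)=\frac{2s}{\pi K}\,\theta_{\lceil Ky\rceil}.$$
By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $t:(0,\infty)\to(0,\infty]$. By (15), $t(y)\ge cy^2$. By monotonicity, (b) follows if every such limit is $t(y)=y^2$.

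*The limiting equation.* Fix $0<y_1<y_2$. Sum $n_i=\sum_j\bar x_{ij}$ over $Ky_1<i\le Ky_2$ and divide by $Ks$. The terms with $j=1$ contribute at most $n_1/(Ks)\to0$. For the other terms, $\bar x_{ij}=(1-\epsilon_{ij})/r_{ij}$.

For an upper bound, drop $\epsilon_{ij}$. Dominated convergence applies, because (15) and $\theta_j\ge0$ bound the rescaled summand by $c'\min(y_1^{-2},z^{-2})$, where $z=j/K$. For a lower bound, keep only $j\le\ell K$, with $\ell>y_2$ fixed. By Lemma 3(c) the terms $\epsilon_{ij}$ contribute $O(\ell/K)$. Letting $M\to\infty$ and then $\ell\to\infty$, we obtain
$$\int_{y_1}^{y_2}\frac{dy}y=\frac2\pi\int_{y_1}^{y_2}\!\int_0^\infty\frac{dz\,dy}{t(y)+t(z)}.$$
The inner integral is monotone in $y$. Hence for every $y>0$,
$$\int_0^\infty\frac{dz}{t(y)+t(z)}=\frac\pi{2y}.\tag{16}$$

*Uniqueness.* Let $a>0$ and $b$ be the infimum and supremum of $t(y)/y^2$. We use $\int_0^\infty dz/(u+az^2)=\pi/(2\sqrt{au})$. Inserting $t(z)\ge az^2$ into (16) gives $b\le1/a$. Inserting $t(z)\le bz^2$ gives $a\ge1/b$. Thus $ab=1$.

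Suppose $a<b$. Choose points $y$ with $t(y)/y^2\to b$, and in (16) also use $t(z)\ge t(y)$ for $z\ge y$. In the limit,
$$\frac\pi2\le\int_0^\infty\frac{dv}{b+\max(av^2,\,b\,\mathbf 1_{v\ge1})}<\frac{\pi}{2\sqrt{ab}}=\frac\pi2 .$$
This is a contradiction, so $a=b=1$.

(c) By (14) there is a mode $l$ with $n_l\in[\frac12M^{9/10},M^{9/10})$. Lemma 3(a) and part (b) give $|\theta_j|\le\theta_l=O(M^{1/5})$. ∎

### B. Proof of Theorem 3

Again 1 and 2 denote an arbitrary pair with $n_1\ge n_2$.

*Pairs with $n_2\ge M^{1/3}$.* Along a coordinate line, the derivative of $\log V$ equals the corresponding component of $\theta$ almost everywhere. Integrate Lemma 4(b,c), first in one coordinate and then in the other. Uniformly for $a,b\in[M^{1/10},3n_{\max}]$,
$$-\log F(a,b)=(1+o(1))\frac{\pi\sigma}4\Big(\frac1a+\frac1b\Big)+O\Big(\frac\sigma{n_2}+M^{6/5}\Big).\tag{17}$$
The last term is $o(\sigma/\sqrt{n_2})$.

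Given an entangled point $\lambda\in\Sigma(n_1,n_2)$, put
$$b=\lceil\lambda_-\rceil+\lceil M^{1/10}\rceil,\qquad a=\max(b,\lceil\lambda_+\rceil).$$
Then $\lambda\in\Sigma(a,b)$, and $(a,b)$ is one of $O(M^2)$ integer points in the range of (17). We claim that
$$\frac1a+\frac1b\ge\frac{2-o(1)}{\sqrt{n_2}}.$$
If $\lambda_-\le\sqrt{n_2}/3$, the term $1/b$ suffices. Otherwise $a\sim\lambda_+$ and $b\sim\lambda_-$, and the claim follows from (11). A union bound with (10) now gives, uniformly in the pair,
$$P_{\rm ent}\le\exp\Big[-(1-o(1))\frac{\pi\sigma}{2\sqrt{n_2}}\Big].\tag{18}$$

For the two most excited modes, $n_1-n_2=O(1)$, so $n_1-x_*\sim n_2-x_*\sim\sqrt{n_2}$. The lower bound in (3), evaluated with (17), therefore matches (18). Since
$$\frac{\pi\sigma}{2\sqrt{\gamma M}}\sim\frac\pi2\sqrt\gamma\,M^{3/2}=\frac{\sqrt\kappa}8M^{3/2},$$
this proves (5).

*Pairs with $n_2<M^{1/3}$.* Lemma 4(a,c) gives $r_{12}\ge c\sigma/[n_2(1+n_2)]$. By (13),
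$$P_{\rm ent}\le\exp\big[-c\min(M^{5/3},M^2n_1)\big].\tag{19}$$
There are $O(M^6)$ pairs, and $n_1\ge e^{-w_1}$. Summing (18) and (19) proves the second statement of (a), and also (b).

*Almost empty pairs.* For the modes in (c), lower both occupations by $n_1n_2$. This gives a modified spectrum $n'$, and we now take $\theta$ at $n'$. Since $x_*\le n_1n_2$, (3) and (12) give
$$P_{\rm ent}\ge V(n')/V(n)\ge e^{-r_{12}n_1n_2}.$$
For $i=1,2$, Lemma 3(b) gives $n_i'\le\sum_{j\ne i}1/r_{ij}$. By Lemma 4, $r_{ij}\ge\theta_i/2$ for all $j$, and $r_{ij}\ge c\sigma/n_j'$ when $n_j'\le1$.

By (14), only $O(\sigma\log M)$ modes have $n'_j\ge n_i'/M^2$. The remaining modes contribute at most $Nn_i'/(c\sigma M^2)=o(n_i')$ to the sum. Hence $\theta_in_i'=O(\sigma\log M)$, and
$$r_{12}n_1n_2=O(n_1\sigma\log M)=O(M^{-\varepsilon}\log M).$$
This proves (c). ∎

## VI. Separability of many modes

### A. The spectra of all small subsets

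Let $\mathcal B$ be the set of modes with occupation in $[\bar n,\bar n+1]$. In both settings of Theorem 4 there are a constant $b\ge1$ and numbers $\zeta_j$ such that
$$|\mathcal B|\le b\sigma,\qquad \frac1{r_{ij}}\le\zeta_j\le\frac b\sigma\quad(i\in\mathcal B,\ j\ne i),\qquad\sum_j\zeta_j\le b.$$
For equal marginals this follows from Lemma 3(d). For the Hawking spectrum take $\zeta_j=c'\min(1,n_j)/\sigma$ and use Lemma 4 and (14).

Let $J\subset\mathcal B$ have $m\le\sigma$ elements, and put $p=\lceil m\log(eb\sigma/m)\rceil$. Then $m\le p=O(\sigma)$. Write
$$G_J-{\rm diag}(n_i)_{i\in J}=Y-X,\qquad X={\rm diag}\Big(\sum_{l\in J\setminus\{i\}}x_{il}\Big)_{i\in J},$$
where $Y$ is the off-diagonal part of $G_J$.

After averaging over phases, $\operatorname{Tr}X^{2p}$ and $\operatorname{Tr}Y^{2p}$ are polynomials in $x$ with nonnegative coefficients. By Lemma 3(b), their means can only increase if the entries of $W$ are replaced by independent complex Gaussians of variances at least $1/r_e$. For $X$, the moments of the gamma distribution then give
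$$\mathbb E\operatorname{Tr}X^{2p}\le m\,[b(m+2p)/\sigma]^{2p}.$$

For $Y$, use variance $\zeta_j$ in column $j$, and call the resulting Gram matrix $\tilde G$. For a unit vector $u$, the quantity $u^\dagger\tilde Gu$ is a sum of independent exponentials of means $\zeta_j$. Bernstein's inequality and a $\frac14$-net of $9^{2m}$ unit vectors give
$$\mathbb P\Big[\|\tilde G-\mathbb E\tilde G\|>c'\Big(\sqrt{\tfrac{m+t}\sigma}+\tfrac{m+t}\sigma\Big)\Big]\le2e^{-t}\qquad(t\geq 0).$$
The off-diagonal part of $\tilde G$ has norm at most $2\|\tilde G-\mathbb E\tilde G\|$. Integrating the tail and using $m^{1/2p}\le2$, we find
$$\big(\mathbb E\|Y-X\|^{2p}\big)^{1/2p}\le c'\sqrt{p/\sigma}.$$

Now $\sqrt{p/\sigma}=O((m/\sigma)^{1/4})$. Markov's inequality and Theorem 1 show that, outside an event of probability at most $e^{-2p}$,
$$\lambda(J)\subset\Big[\min_Jn_i-c'(m/\sigma)^{1/4},\ \max_Jn_i+c'(m/\sigma)^{1/4}\Big].\tag{20}$$
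There are at most $e^p$ sets of size $m$. So (20) holds for all these $J$, except with probability at most $\sum_{1\le m\le\sigma}(m/eb\sigma)^m=O(1/\sigma)$.

### B. From spectra to covariance matrices

**Lemma 5.** *Let $J=J'\sqcup J''$ and $D=C_{J'}\oplus C_{J''}$. If the symplectic eigenvalues of $C_J$ and $D$ lie in $[\alpha,\beta]$ with $\alpha\ge1$, then*
$$C_J\ge\big(1-\sqrt{2(\beta-\alpha)}\big)D.$$

*Proof.* Write $C_J=C_+$, where $C_\pm=D^{1/2}(\mathbb 1\pm H)D^{1/2}$. The matrices $C_\pm$ differ by a sign change of the quadratures of $J''$, so they have the same symplectic eigenvalues. Williamson's normal form gives
$$\Omega C_\pm^{-1}\Omega^\intercal\le\alpha^{-2}C_\pm,\qquad D\le\beta^2\,\Omega D^{-1}\Omega^\intercal .$$
Averaging the first inequality over both signs yields $\frac12(C_+^{-1}+C_-^{-1})\le(\beta/\alpha)^2D^{-1}$. This says $(\mathbb 1-H^2)^{-1}\le(\beta/\alpha)^2$. Hence $\|H\|^2\le1-\alpha^2/\beta^2\le2(\beta-\alpha)$. ∎

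*Proof of Theorem 4.* Assume (20), and let $A$ be as in the theorem with $\eta\le1$. Split $A$ recursively down to single modes, alternately bisecting the range of occupations and halving the cardinality.

At depths $2l$ and $2l+1$, a set with more than one element has a range of occupations at most $\eta2^{-l}$ and at most $2\eta\sigma2^{-l}$ elements. By (20) and Lemma 5, each of these two levels costs a factor $1-c'(\eta2^{-l})^{1/8}$. The losses are summable, so
$$C_A\ge(1-c'\eta^{1/8})\bigoplus_{i\in A}C_{(i)}\ge(1-c'\eta^{1/8})(1+2\bar n)\,\mathbb 1 .$$
For small $\eta$ this is at least $\mathbb 1$. ∎

## VII. The entanglement entropy

### A. Comparison with independent entries

The Lagrange conditions for $z$ read $1/z_{ij}=\psi_i+\psi_j$ for some multipliers $\psi_i$. Put $\xi_e=x_e/z_e$ and $E=\binom N2$. Then $\sum_e\xi_e=E$ throughout $\mathcal P(n)$. For the Gaussian matrix $Z$, the corresponding variables $\xi_e=|Z_e|^2/z_e$ are independent standard exponentials.

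Choose a set $T$ of $N$ edges whose columns in $B\,{\rm diag}(z)$ have the largest absolute determinant. By Cramer's rule the constraints take the form $y(\xi)=y(\mathbf 1)$, where
$$y_f(\xi)=\xi_f+\sum_{e\notin T}c_{fe}\xi_e\quad(f\in T),\qquad|c_{fe}|\le1.$$

Under the exponential law, $y$ has a log-concave density $q$, mean $y(\mathbf 1)$, and coordinate variances at most $E$. Jensen's inequality and the Gaussian bound on differential entropy give
$$\log q(y(\mathbf 1))\ge\mathbb E\log q(y)\ge-\tfrac N2\log(2\pi eE)\ge-N\log(3N).$$
Also $q(y(\mathbf 1))=ve^{-E}$, where $v$ is the volume of the polytope in the coordinates $(\xi_e)_{e\notin T}$.

Now draw $\xi$ from the polytope. Add independent uniform variables on $[0,1]$ to its coordinates in $T$ and keep the phases. Call the resulting matrix $W'$. The new $\xi$ has density $1/v$ on its support, where the exponential density is at least $e^{-E-N}$. Since $3e<9$,
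$$\mathbb P[W'\in\cdot\,]\le(9N)^N\,\mathbb P[Z\in\cdot\,],\qquad|W'_e-W_e|^2\le z_e\mathbf 1_{e\in T}.\tag{21}$$

### B. Proof of Theorem 5

Let $\mathcal F(W)$ be the sum of $g(s^2)$ over the singular values $s$ of the block with rows $A\cap R$ and columns $R\setminus A$.

The function $g$ is increasing and concave, with $g(0)=0$. Rotfel'd's inequality [17] therefore gives
$$0\le\operatorname{Tr}g(G+uu^\dagger)-\operatorname{Tr}g(G)\le g(|u|^2)\qquad(G\ge0).$$
Deleting rows and columns one at a time, we obtain
$$0\le\operatorname{Tr}g(G_A)-\mathcal F(W)\le\sum_{i\notin R}g(n_i).$$
By Jensen's inequality, $\bar S_A-\mathbb E\mathcal F(Z)$ lies in the same interval.

The derivative of $g(s^2)$ is $2s\log(1+s^{-2})\le2$. The list of singular values is 1-Lipschitz in the Frobenius norm [17]. Hence $\mathcal F$ is $2\sqrt{|R|}$-Lipschitz in the entries on edges inside $R$. By (21) and Gaussian concentration,
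$$|\mathcal F(W')-\mathcal F(W)|\le2\sqrt{|R|\zeta N},$$
$$\mathbb P\big[|\mathcal F(W')-\mathbb E\mathcal F(Z)|>t\big]\le2(9N)^Ne^{-t^2/(4|R|\zeta)}.$$
Take $t^2=4|R|\zeta N\log(100N)$ and apply Theorem 1 to each of the $2^N$ subsystems. Then (6) fails with probability at most $2(0.18)^N\le e^{-N}$.

*Equal marginals.* Here $z_e=\bar n/(N-1)$. With $R$ the full set, the error in (6) is $O(\sqrt{N\log N})$. By the Marchenko–Pastur law [18], the nonzero eigenvalues of $Z_{AA^c}Z_{AA^c}^\dagger/\bar n$, each with weight $1/N$, have the limiting density in (7). Their total mean is bounded and $g(u)\le2\sqrt u$, so $\bar S_A/N$ converges to the integral.

*Hawking spectrum.* Order the modes by decreasing occupation. The identity $n_i-n_l=\sum_{j\ne i,l}(z_{ij}-z_{lj})$ shows that $\psi_i$ is nondecreasing. Put $K=\lceil M^{7/4}\rceil$. For $i,j>K$ we have $z_{ij}\le z_{lj}$ for all $l\le K$. With (14) this gives
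$$z_{ij}\le n_j/K=O(\sigma/K^2)=O(M^{-3/2}).$$
Let $R$ consist of the modes of index above $K$ with $w\le2\log M$. Then $|R|=O(M^2\log M)$ and $N=O(M^3)$, so the square root in (6) is $O(M^{7/4}\log M)$. The first $K$ modes contribute $O(K\log M)$ to the sum in (6). Those with $w>2\log M$ contribute $O(NM^{-2}\log M)$. The total is $O(M^{7/4}\log M)$. ∎
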